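# Replicator Averages and Best Replies in Games with Affine Payoffs: A Direct Proof

Claude

*Autonomous unpublished manuscript*

Hofbauer, Sorin, and Viossat proved that, in finite two-person games and games with linear incentives, the limit set of the time average of an interior replicator orbit is invariant and internally chain transitive under the best-reply dynamics. We derive this theorem from one elementary inequality and the Arzelà–Ascoli theorem, without the theory of perturbed differential inclusions.

*Key words:* replicator dynamics; best-reply dynamics; time average; internally chain transitive set

*MSC subject classification:* Primary: 91A22

## 1. Presentation.

Consider finitely many populations $i\in N$, each with a finite set $K^i$ of pure strategies. The state space is the product of simplices $M=\prod_i\Delta(K^i)$. At a state $x$, strategy $k\in K^i$ earns $F^{ik}(x)$, and each map $F^i\colon M\to\mathbb R^{K^i}$ is assumed to be *affine*. The *replicator dynamics* of Taylor and Jonker [17] is

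$$\dot x_t^{ik}=x_t^{ik}\,[F^{ik}(x_t)-\langle x_t^i,F^i(x_t)\rangle],\qquad i\in N,\ k\in K^i\qquad\text{(RD)}.\tag{1}$$

Let $\mathrm{BR}(p)$ be the set of $y\in M$ such that, for each $i$, $y^i$ maximizes $\langle\,\cdot\,,F^i(p)\rangle$ on $\Delta(K^i)$. This set is closed and convex. The *best-reply dynamics* of Gilboa and Matsui [10] is

$$\dot w(s)\in \mathrm{BR}(w(s))-w(s)\qquad\text{(BRD)}.\tag{2}$$

Throughout, a *solution* is a locally absolutely continuous path that satisfies the given equation or inclusion almost everywhere.

This framework contains symmetric games played in one population, with $F(x)=Ax$, and bimatrix games, with $F^1(x,y)=Ay$ and $F^2(x,y)=B^{\top}x$. It also contains games with any number of players and linear incentives, where the differences $F^{ik}-F^{ij}$ are affine. Indeed, subtracting in each population the payoff of one fixed strategy changes neither (1) nor (2).

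Gaunersdorfer and Hofbauer [9] found, in several classes of games, that the time average

$$X_t=\frac1t\int_0^t x_r\,dr$$

of a replicator orbit behaves asymptotically like an orbit of (BRD). Hofbauer et al. [12, Proposition 5.1] gave a general explanation: for an interior orbit, the limit set of $X_t$ is invariant and internally chain transitive under (BRD). They use the logit map to show that $X_{e^s}$ is a perturbed solution of (BRD), and then invoke the limit set theorem of Benaïm et al. [2, Theorem 3.6]. The extensions to other learning rules by Viossat and Zapechelnyuk [18], Mertikopoulos and Sandholm [13], and Bravo and Mertikopoulos [6] take the same route; see Sorin [16] for a survey.

The proof given here starts from the following observation. A strategy whose average payoff at time $t$ trails by a fixed amount has a cumulative deficit of order $t$. It cannot make up this deficit before time $e^ht$, for some fixed $h>0$, so its frequency is negligible on the whole interval $[t,e^ht]$ (§2). The mean of the orbit over this interval is therefore, in the limit, an *exact* best reply. This mean is also a difference quotient of $tX_t$, which gives (BRD) (§3). Invariance and chain transitivity then follow in a few lines (§4). The only results used without proof are the Arzelà–Ascoli theorem and the basic calculus of absolutely continuous functions.

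## 2. A unilateral estimate.

As in [12], we first isolate one population, with strategy set $K$ and simplex $\Delta=\Delta(K)$. It faces an arbitrary measurable stream of payoff vectors $U_t\in C=[-c,c]^K$, with average $\bar U_t=\frac1t\int_0^tU_r\,dr$. Its state $x_t\in\Delta$ follows the replicator process

$$\dot x_t^k=x_t^k\,[U_t^k-\langle x_t,U_t\rangle],\qquad k\in K\qquad\text{(RP)}.\tag{3}$$

For $V\in C$, call $k$ *inferior* if $V^k<\max_jV^j$. The set $\mathbf{br}(V)$ of best replies to $V$ is the face of $\Delta$ on which all inferior strategies have weight zero. Norms and distances $d$ always refer to the maximum norm.

**Proposition 2.1.** *Let $x_t$ solve* (RP) *with $x_0\in\operatorname{int}\Delta$. Suppose that $t_n\to\infty$ and $\bar U_{t_n}\to V$. Then, for all sufficiently small $h>0$,*

$$\max_{t_n\le t\le e^ht_n}d(x_t,\mathbf{br}(V))\to0\qquad\text{as }n\to\infty.$$

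**Proof.** The bracket in (3) is bounded, so all coordinates of $x_t$ stay positive, and $\log(x_t^k/x_t^j)$ has derivative $U_t^k-U_t^j$ almost everywhere. Let $j$ maximize $V^j$ and let $k$ be inferior. For $t_n\le t\le e^ht_n$,

$$\begin{aligned}\log x_t^k\le\log\frac{x_t^k}{x_t^j}&=\log\frac{x_0^k}{x_0^j}+t_n(\bar U_{t_n}^k-\bar U_{t_n}^j)+\int_{t_n}^t(U_r^k-U_r^j)\,dr\\ &\le t_n\,\big[V^k-V^j+2c(e^h-1)+o(1)\big],\end{aligned}\tag{4}$$

where the term $o(1)$ does not depend on $t$. If $h$ is small, then $V^k-V^j+2c(e^h-1)<0$ for each of the finitely many inferior $k$. The total weight of the inferior strategies then tends to $0$, uniformly on $[t_n,e^ht_n]$. Transferring this weight to $j$ turns $x_t$ into a point of $\mathbf{br}(V)$. □

## 3. Limits of rescaled averages.

Return to the game, and let $x_t$ solve (RD) with $x_0\in\operatorname{int}M$. Let $L$ be the *limit set* of $X_t$, that is, the set of limits of convergent sequences $X_{t_n}$ with $t_n\to\infty$. Put $z(s)=X_{e^s}$ for $s\in\mathbb R$.

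**Proposition 3.1.** *Every sequence $s_n\to\infty$ has a subsequence along which $z(s_n+\cdot)$ converges, uniformly on compact intervals, to a solution $w\colon\mathbb R\to L$ of* (BRD).

**Proof.** The path $z$ lies in the compact set $M$, and it is $1$-Lipschitz because $\dot z(s)=x_{e^s}-z(s)$. By the Arzelà–Ascoli theorem, a subsequence of $z(s_n+\cdot)$ converges uniformly on compact intervals to a $1$-Lipschitz path $w$. By the definition of $L$, all values of $w$ lie in $L$. It remains to check (2) at each point $s$ where $w$ is differentiable.

Fix such an $s$ and put $t_n=e^{s_n+s}$. Population $i$ follows (RP) with $U_t=F^i(x_t)$. Since $F^i$ is affine,

$$\bar U_{t_n}=F^i(X_{t_n})\to F^i(w(s)).\tag{5}$$

Apply Proposition 2.1 to each population. For all small $h>0$, the distance from $x_t$ to $\mathrm{BR}(w(s))$ tends to $0$, uniformly on $[t_n,e^ht_n]$. The mean of $x_t$ over this interval is $(e^hX_{e^ht_n}-X_{t_n})/(e^h-1)$. Since $\mathrm{BR}(w(s))$ is closed and convex, it contains the limit of these means:

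$$\frac{e^hw(s+h)-w(s)}{e^h-1}\in\mathrm{BR}(w(s)).\tag{6}$$

Letting $h\downarrow0$ gives $w(s)+\dot w(s)\in\mathrm{BR}(w(s))$. □

## 4. Consequences for the limit set.

We use the definitions of Benaïm et al. [2, §3], which are those adopted in [12]. A set $E\subset M$ is *invariant* if each $p\in E$ equals $w(0)$ for some solution $w\colon\mathbb R\to E$ of (BRD). A nonempty compact set $E$ is *internally chain transitive* (ICT) if, for all $p,q\in E$ and all $\varepsilon,T>0$, there are $m\ge1$, durations $\tau_1,\dots,\tau_m>T$, and solutions $w_l\colon[0,\tau_l]\to E$ of (BRD) such that

$$\|w_1(0)-p\|\le\varepsilon,\qquad\|w_l(\tau_l)-w_{l+1}(0)\|\le\varepsilon\quad(1\le l<m),\qquad\|w_m(\tau_m)-q\|\le\varepsilon.\tag{7}$$

**Theorem 4.1** (Hofbauer et al. [12, Propositions 5.1 and 5.2]). *In a game with affine payoffs, let $x_t$ solve* (RD) *with $x_0\in\operatorname{int}M$. Then the limit set $L$ of $X_t$ is nonempty, compact, invariant, and ICT under* (BRD). *In particular, $L$ lies in the global attractor of* (BRD), *that is, in its maximal invariant set.*

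**Proof.** The set $L=\bigcap_{a}\overline{z([a,\infty))}$ is a nested intersection of nonempty compact sets, so it is nonempty and compact.

*Invariance.* Given $p\in L$, choose $s_n\to\infty$ with $z(s_n)\to p$. Proposition 3.1 gives a solution $w\colon\mathbb R\to L$ with $w(0)=p$. Thus $L$ is invariant, and hence contained in the maximal invariant set.

*Chain transitivity.* Fix $p,q\in L$ and $\varepsilon,T>0$. There is an $s^*$ such that, for every $s\ge s^*$, some solution $w\colon\mathbb R\to L$ satisfies

$$\|z(s+r)-w(r)\|\le\varepsilon/2\qquad\text{for }0\le r\le2T.\tag{8}$$

Otherwise, a sequence of exceptional times $s_n\to\infty$ would contradict Proposition 3.1.

Choose $a\ge s^*$ with $\|z(a)-p\|\le\varepsilon/2$, and then $b>a+T$ with $\|z(b)-q\|\le\varepsilon/2$. By halving as often as needed, divide $[a,b]$ at points $a=a_0<\dots<a_m=b$ into pieces of equal length $\tau\in(T,2T]$. Let $w_l$ be a solution given by (8) for $s=a_{l-1}$. Then $w_l(0)$ is within $\varepsilon/2$ of $z(a_{l-1})$, and $w_l(\tau)$ is within $\varepsilon/2$ of $z(a_l)$. The triangle inequality gives (7) with $\tau_l=\tau$. □

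## 5. Comments.

### 5.1. The perturbed inclusion.

Hofbauer et al. [12, Propositions 4.2 and 4.3, and Equation (10)] also state their result in a unilateral form. It was not needed above, but it follows at once from Proposition 2.1. Let $[\mathbf{br}]^\alpha$ be the correspondence whose graph consists of the points of $C\times\Delta$ within distance $\alpha$ of the graph of $\mathbf{br}$.

**Proposition 5.1.** *Let $x_t$ solve* (RP) *with $x_0\in\operatorname{int}\Delta$, and let $X_t$ be its time average. There is a function $\alpha(t)$, tending to $0$ as $t\to\infty$, such that for all $t>0$,*

$$x_t\in[\mathbf{br}]^{\alpha(t)}(\bar U_t)\qquad\text{and}\qquad\dot X_t\in\frac1t\big([\mathbf{br}]^{\alpha(t)}(\bar U_t)-X_t\big).$$

**Proof.** Let $\alpha(t)$ be the distance from $(\bar U_t,x_t)$ to the graph of $\mathbf{br}$. Both inclusions hold, since $\dot X_t=(x_t-X_t)/t$. Every sequence $t_n\to\infty$ has a subsequence along which $\bar U_{t_n}$ converges to some $V\in C$. Along it, Proposition 2.1 gives

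$$\alpha(t_n)\le\|\bar U_{t_n}-V\|+d(x_{t_n},\mathbf{br}(V))\to0.$$

Hence $\alpha(t)\to0$. □

For an interior orbit in a game with affine payoffs, the same argument, with a subsequence along which $X_{t_n}$ converges, shows that $(X_t,x_t)$ approaches the graph of $\mathrm{BR}$. Since $\dot z(s)=x_{e^s}-z(s)$, this makes $z$ a perturbed solution of (BRD) in the sense of [2].

### 5.2. Comparison with the earlier proof.

Written out together with the results it quotes, the proof in [12] has seven steps:

1. Solve (RP) by the logit map.
2. Compare the logit map with the graph of $\mathbf{br}$.
3. Correct for the initial condition.
4. Pass from perturbations of payoffs to perturbations of states.
5. Show, by weak compactness of the velocities, that a perturbed solution is an asymptotic pseudotrajectory (see [2, §4], and [3] for the amended definition).
6. Show that the limit set of such a path is ICT.
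7. Show that ICT sets are invariant.

Here the inequality (4) and the averaging step (6) replace steps 1–5, apart from the use of Arzelà–Ascoli, which both proofs share. The saving comes from comparing the orbit, over a whole interval, with a *single face* of $M$. No perturbed correspondence has to be introduced, and no limit of velocities has to be taken. Step 6 remains, as the last two paragraphs of the proof of Theorem 4.1. Step 7 is not needed, because Proposition 3.1 already gives solutions on all of $\mathbb R$.

Affinity of the payoffs is used only in (5). It cannot simply be dropped: Plank's three-person example [14] shows that the theorem fails for general games, as noted in [12].

### 5.3. Sources of the ideas.

The theorem, the unilateral viewpoint, and the insight that $x_t$ is nearly a best reply to $X_t$ are due to Hofbauer et al. [12]. The formula for $\log(x^k/x^j)$ is the classical quotient rule (Hofbauer and Sigmund [11]), which also underlies the logit representation (Rustichini [15]).

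Taking limits of translates and cutting a long orbit into a chain are standard devices; see Bowen [5], Conley [7], Benaïm and Hirsch [1], and, for inclusions, Benaïm et al. [2]. So is passing to the limit in a convex-valued inclusion through difference quotients; see Filippov [8] and, for a recent use with best replies, [19, Appendix A.1].

Replicator orbits have been compared with best-reply paths over long intervals in more special situations. Gaunersdorfer and Hofbauer [9] do so near heteroclinic cycles, and Biggar and Papadimitriou [4] do so along periodic sequences of play with large cumulative payoffs. The contribution of this note is the short passage from (4) to (6), which needs no assumption on the sequence of play or on ties between best replies.
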